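\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb,bm,geometry}
\usepackage[round]{natbib}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pE}{\widetilde{\mathbb{E}}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dom}{dom}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bS}{\bm S}\newcommand{\bx}{\bm x}\newcommand{\bz}{\bm z}
\newcommand{\bu}{\bm u}\newcommand{\bw}{\bm w}\newcommand{\bB}{\bm B}
\newcommand{\bW}{\bm W}\newcommand{\bP}{\bm P}\newcommand{\bI}{\bm I}
\newcommand{\bR}{\bm R}\newcommand{\bH}{\bm H}\newcommand{\bE}{\bm E}
\newcommand{\bth}{\bm\theta}\newcommand{\bSigma}{\bm\varSigma}
\newcommand{\cX}{\mathcal X}\newcommand{\cC}{\mathcal C}
\newcommand{\cY}{\mathcal Y}\newcommand{\cG}{\mathcal G}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
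\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{How much of the restricted eigenvalue of unit-root data\\ can be verified?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At sparsity $s$, the restricted eigenvalue of the Gram matrix of $N$ Gaussian random walks of length $T$ is known to be at least of order $T^2/(s\log N)$. We ask how large a bound can be verified on the observed sample. In ultra high dimensions, the best bound with a sum-of-squares proof of degree $m$ has order $mT^2/(s^2\log N)$, however long the sample is. For the smallest sparse eigenvalue of independent walks, we find the exact asymptotic value, $4(m-1)T^2/(9\pi^2s^2\log N)$, and an explicit statistic that attains it. The method also gives the exact value at each degree for Gaussian designs with independent rows. No complexity conjecture is used. As an application, we obtain computable error bounds for the lasso in cointegrating regressions.\\

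\noindent\textit{JEL-Codes}: C32, C55, C61
\end{abstract}

\section{Introduction}

Error bounds for the lasso have a restricted eigenvalue in their denominator \citep{BRT}. For integrated regressors, this eigenvalue measures how close the sample comes to containing a sparse, spuriously cointegrated combination of the series. It is a function of the observed regressors, so a researcher need not, in principle, take its size on trust. Its definition, however, involves all subsets of $s$ out of $N$ series. We therefore ask how large a lower bound can be \emph{verified on the sample at hand} with a given computational effort.

The existing bounds for unit-root data are statements about probability. \citet{SW} bound the smallest eigenvalue of the Gram matrix in moderate dimensions. \citet{Wijler} points to the lack of a verifiable restricted eigenvalue condition as the obstacle in high dimensions. By damping the low frequencies of the walks, he obtains a lower bound of order $T^2/(s^2\log^{3/2}N)$, with $N$ allowed to grow exponentially. Independently, \citet{MS} obtain the larger bound $T^2/(s\log N)$ and extend it to dependent, non-Gaussian innovations. The second factor $s$ in Wijler's bound thus appears to be a product of his proof. We show that it is unavoidable for low-degree proofs once the bound has to be checked on the data.

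Verification has been studied extensively outside time series. It is NP-hard in the worst case \citep{DF}. For designs with independent rows, \citet{WBP} give conditional average-case hardness for restricted isometry. \citet{KZ} trade running time for accuracy by enumerating small subsets, and \citet{dOrsi} give sum-of-squares certificates of this type for sparse quadratic forms. \citet{DKWB} show that the trade-off is optimal up to logarithmic factors, conditionally on the low-degree conjecture. \citet{KKMR} and \citet{BDT} study the related problem of detecting a sparse direction of small variance, the former including a lower bound for a semidefinite relaxation. For the largest sparse eigenvalue, \citet{MW} and \citet{PR} prove sum-of-squares lower bounds that locate the threshold up to logarithmic or small polynomial factors. Several of these results allow a larger $s$, relative to $N$, than ours do.

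To our knowledge, the verification problem has not been posed for integrated data, and matching constants at every degree are not known even for independent rows. We provide both. Our main result is that, for independent walks in ultra high dimensions, proofs of degree $m$ can establish the bound
\begin{equation*}
(1+o_p(1))\,\frac{4}{9\pi^2}\,\frac{(m-1)T^2}{s^2\log N}
\end{equation*}
on the smallest sparse eigenvalue, and no larger bound. The same order holds for restricted eigenvalues and correlated innovations. With independent rows, the gap between what is true and what can be verified closes once $T\gg s^2\log N$. With unit roots, a factor of order at least $s/m$ remains for every larger $T$.

Our certificate combines Wijler's damping with Maurey's sampling argument, which \citet{Oliveira} used for restricted eigenvalues. It is close in spirit to cumulative coherence \citep{Tropp04} and to the enumeration methods above. For the converse, we start from a negatively spiked Gaussian law, as in \citet{DKWB}, and assign moments locally, as \citet{FK} and \citet{MPW} do for cliques. The new ingredient is Lemma \ref{lem:sampling}, which proves positivity of such moments from a bound on one-step conditional densities alone. Its requirement is linear in that bound, and this is what yields the exact constant.

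Section \ref{sec:main} defines verification and states the results. Section \ref{sec:lasso} applies them to the lasso, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

We write $[n]=\{1,\dots,n\}$, and $\bm e_j$ is the $j$-th unit vector. The Euclidean norm of the $s$ entries of $\bx$ that are largest in absolute value is $\norm{\bx}_{(s)}$. For matrices, $\norm{\cdot}$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms. Limits are taken as $N\to\infty$, with $T$, $s\le N$ and $m$ depending on $N$. The abbreviation w.p.a.1 means ``on an event whose probability approaches one''.

\section{Verifiable eigenvalue bounds for integrated time series}\label{sec:main}

Let $\bE=(\bm\epsilon_1,\dots,\bm\epsilon_T)'$ be a $(T\times N)$ matrix of innovations, and let $\bS=\bm U\bE$ contain their partial sums, so that $U_{tu}=\ind\{u\le t\}$. We keep the distributional assumption of \citet{Wijler}.

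\begin{assumption}\label{ass}
The $\bm\epsilon_t$ are i.i.d.\ $\mathcal N(\bm0,\bSigma)$, and the eigenvalues of $\bSigma$ lie in a fixed interval $[c_\sigma,C_\sigma]\subset(0,\infty)$.
\end{assumption}

For fixed $c_0\ge0$, the restricted eigenvalue $K$ is the minimum of $\norm{\bS\bx}_2^2/\norm{\bx_J}_2^2$ over $\abs J\le s$ and $\bx\ne\bm0$ with $\norm{\bx_{J^c}}_1\le c_0\norm{\bx_J}_1$. In Wijler's notation, $K=\kappa^2(\bS,1,s,c_0)$. For $c_0=0$ it is the smallest sparse eigenvalue. Replacing $J$ by the $s$ largest coordinates of $\bx$ preserves the constraint and cannot increase the ratio. Hence $K$ is the minimum of $\norm{\bS\bx}_2^2$ over
\begin{equation*}
\cX=\Big\{(\bx,J):\ \abs J=s,\ \norm{\bx_J}_2=1,\ \norm{\bx_{J^c}}_1\le c_0\norm{\bx_J}_1,\ \max_{j\notin J}\abs{x_j}\le\min_{j\in J}\abs{x_j}\Big\}.
\end{equation*}
A lower bound is verified by writing the difference between $\norm{\bS\bx}_2^2$ and the bound as a sum of evidently non-negative terms.

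\begin{definition}\label{def}
A function on $\cX$ is \emph{separable} if it has the form $\sum_jf_j(x_j,\ind\{j\in J\})$. A function has degree at most $d$ if it is a linear combination of products of at most $d$ separable functions. Let $\cC_m$ consist of the finite sums of terms
\begin{equation*}
h_1\cdots h_qF^2,\qquad q+2d\le m,
\end{equation*}
where the $h_i$ are separable and non-negative on $\cX$, and $F$ has degree at most $d$. For $m\ge2$, the \emph{verifiable restricted eigenvalue of degree $m$} is
\begin{equation*}
K_m=\sup\{c:\ \norm{\bS\bx}_2^2-c\in\cC_m\}.
\end{equation*}
\end{definition}

Clearly $0\le K_2\le K_3\le\dots\le K$. The terms of a proof may depend on the data in any way.

\begin{remark}
Definition \ref{def} is deliberately generous, since every valid separable inequality is an axiom. It contains the sum-of-squares and Sherali--Adams proofs of degree $m$, from such axioms, in the variables $x_j$, $\abs{x_j}$ and $\ind\{j\in J\}$. For $c_0=0$, degree two already contains the semidefinite relaxation of \citet{dAsp}. Its dual bounds are $\lambda_{\min}(\bS'\bS+\bW)-s\max_{i,j}\abs{W_{ij}}$. They follow from squares of linear forms, products of the positive and negative parts of the $x_j$, and $(\sqrt s-\norm{\bx}_1)(\sqrt s+\norm{\bx}_1)\ge0$.
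\end{remark}

We next describe a bound that can be computed. Write $\bm U'\bm U=\bm V\operatorname{diag}(\nu_1,\dots,\nu_T)\bm V'$ with $\bm V$ orthogonal, and let $\bz_t'$ be the $t$-th row of $\bm V'\bE$. These rows are observed, because $\bE$ is the first difference of $\bS$. As in \citet{Wijler},
\begin{equation}\label{eq:spec}
\bS'\bS=\sum_{t=1}^T\nu_t\bz_t\bz_t',\qquad \nu_t^{-1}=4\sin^2\frac{(2t-1)\pi}{4T+2},
\end{equation}
and under Assumption \ref{ass} the $\bz_t$ are i.i.d.\ $\mathcal N(\bm0,\bSigma)$. For weights $0\le w_t\le\nu_t$, let $\bP_{\bw}=\sum_tw_t\bz_t\bz_t'$. For a matrix $\bB\succeq0$, define
\begin{equation}\label{eq:stat}
\begin{split}
\widehat K_m(\bw,\bB)&=\lambda_{\min}(\bB)-(1+c_0)^2\sqrt{1+\frac{s}{m-1}}\ \tau_m(\bP_{\bw}-\bB),\\
\tau_m(\bW)&=\max\Big\{\frac{\norm{\bW\bu}_{(s)}}{\norm{\bu}_2}:\ \bu\in\mathbb Z^N,\ 1\le\norm{\bu}_1\le m-1\Big\}.
\end{split}
\end{equation}
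Evaluating \eqref{eq:stat} requires sorting at most $(2N+1)^{m-1}$ vectors of length $N$. The statistic is concave in $\bB$, so $\bB$ can be chosen by convex programming when $\bSigma$ is unknown. Lemma \ref{lem:cert} shows that $\widehat K_m(\bw,\bB)\le K_m$ for \emph{every} data matrix, whether or not Assumption \ref{ass} holds.

\begin{theorem}\label{thm:order}
Let Assumption \ref{ass} hold, $s\to\infty$ and $2\le m\le s/2$. There are constants $C_0,C_1,C_2>0$, depending only on $c_0,c_\sigma,C_\sigma$, such that the following holds when $k:=\lfloor C_0s^2\log N/m\rfloor\le T$.
\begin{enumerate}
\item[(i)] Let $w_t=\nu_k\ind\{t\le k\}$ and $\widehat K_m=\sup_{\bB\succeq0}\widehat K_m(\bw,\bB)$. Then, w.p.a.1,
\begin{equation*}
K_m\ge\widehat K_m\ge C_1\frac{mT^2}{s^2\log N}.
\end{equation*}
\item[(ii)] If $N\ge s^{C_0m}$, then, w.p.a.1,
\begin{equation*}
K_m\le C_2\frac{mT^2}{s^2\log N}.
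\end{equation*}
\end{enumerate}
\end{theorem}

At $m=2$, part (i) verifies Wijler's bound in polynomial time, with a factor $\log^{1/2}N$ to spare. At $m=\lfloor s/2\rfloor$, it recovers the order found by \citet{MS}. Part (ii) shows that the interpolation between the two is optimal. For fixed $m$, it allows $N$ to be polynomial in $T$. When $N$ grows exponentially, it can cover all $m\le s/2$, for example if $s\asymp T^{1/4}$ and $\log N\asymp T^{1/3}$. In that case a proof of the Mei--Shi bound on the sample must have degree proportional to $s$.

For independent walks, we can identify the constant. Put
\begin{equation}\label{eq:a}
a=\frac{2s^2\log N}{m-1}.
\end{equation}

\begin{theorem}\label{thm:exact}
Let Assumption \ref{ass} hold with $\bSigma=\bI$, and let $c_0=0$. Suppose that $2\le m=o(s)$, $m\log s=o(\log N)$ and $a=o(T)$. Then
\begin{equation*}
\frac{s^2\log N}{(m-1)T^2}\,K_m\ \overset{p}{\longrightarrow}\ \frac{4}{9\pi^2}.
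\end{equation*}
The same limit holds for $\widehat K_m(\bw,\norm{\bw}_1\bI)$ with $w_t=\min(\nu_t,\nu_k)$ and $k=\lceil3a/4\rceil$.
\end{theorem}

Each additional degree thus adds the same amount to the verifiable bound. The optimal certificate flattens the spectrum over the first $3a/4$ frequencies and leaves the others unchanged. Since $a$ does not depend on $T$, a longer sample adds frequencies that carry a negligible share of the weight.

The contrast with stationary data is seen by applying Definition \ref{def} to $\bE$ in place of $\bS$. Denote the result by $K_m(\bE)$.

\begin{corollary}\label{cor:iid}
Under the conditions of Theorem \ref{thm:exact}, but without the requirement $a=o(T)$,
\begin{equation*}
\frac{K_m(\bE)}{T}=\max\Big\{0,\ 1-\sqrt{\frac{2s^2\log N}{(m-1)T}}\Big\}+o_p(1).
\end{equation*}
\end{corollary}

For a standard Gaussian design, degree $m$ therefore starts to verify a sparse eigenvalue of order $T$ at the sharp threshold $T=2s^2\log N/(m-1)$. Far above the threshold, it verifies essentially the whole eigenvalue.

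\begin{remark}
Some lower bound on $N$ is needed in Theorem \ref{thm:order}(ii). We always have $K_2\ge\lambda_{\min}(\bS'\bS)$, and this is at least of order $T^2/N$ in moderate dimensions \citep{SW}. For fixed $m$, the conclusion therefore fails when $N\le s^2$ and $T$ is large.
\end{remark}

\section{Computable error bounds for the lasso}\label{sec:lasso}

Consider the cointegrating regression $\bm y=\bS\bm\beta+\bm\epsilon_y$, where $\bm\beta$ has at most $s$ non-zero entries and the stacked innovations $(\epsilon_{y,t},\bm\epsilon_t')'$ satisfy Assumption \ref{ass}. Let $\hat{\bm\beta}$ minimize $\norm{\bm y-\bS\bm b}_2^2+\lambda\norm{\bm b}_1$, and set $c_0=3$. The usual oracle inequality \citep[cf.][Theorem 6.1]{BvdG} gives
\begin{equation}\label{eq:oracle}
\norm{\hat{\bm\beta}-\bm\beta}_1\le\frac{4\lambda s}{K}\qquad\text{whenever}\quad\norm{\bS'\bm\epsilon_y}_\infty\le\frac\lambda4 .
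\end{equation}
Given $s$ and $\lambda$, replacing $K$ by $\widehat K_m$ turns the right-hand side into a number that can be reported with the estimate.

\begin{corollary}\label{cor:lasso}
Let all conditions of Theorem \ref{thm:order} hold and set $\lambda=36C_\sigma T\log N$. There are constants $C_3,C_4>0$ such that, w.p.a.1, $\norm{\hat{\bm\beta}-\bm\beta}_1\le4\lambda s/\widehat K_m$ and
\begin{equation*}
C_3\frac{s^3\log^2N}{mT}\ \le\ \frac{4\lambda s}{K_m}\ \le\ \frac{4\lambda s}{\widehat K_m}\ \le\ C_4\frac{s^3\log^2N}{mT}.
\end{equation*}
\end{corollary}

Corollary 1 of \citet{Wijler} gives the rate $s^3\log^2N/T^{1-\xi}$ for $\xi>0$. With $\xi=0$, this is exactly the order that \eqref{eq:oracle} delivers when the eigenvalue must be verified at a fixed degree. The lower bound in Corollary \ref{cor:lasso} concerns this guarantee only. The actual error of the lasso is of smaller order \citep{MS}.

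\section{Conclusion}\label{sec:concl}

For high-dimensional unit-root data, the restricted eigenvalue and its verifiable part have different orders. Proofs of degree $m$ reach $mT^2/(s^2\log N)$ and no further. For the sparse eigenvalue of independent walks, a statistic based on sorting is asymptotically as good as any proof of the same degree.

Our negative results apply to the proofs of Definition \ref{def}, not to arbitrary algorithms. We have not determined the exact constant for $c_0>0$. It also remains open whether the condition $N\ge s^{C_0m}$ can be weakened to a fixed power of $s$.

\appendix
\section{Proofs}

\subsection{Lemmas}

We use the following standard inequalities. Part (a) is Lemma 1 of \citet{LM}, and part (d) is Theorem 1.4 of \citet{Tropp12}. Parts (b) and (c) are Gaussian concentration and the Chernoff bound.

\begin{lemma}\label{lem:std}
Let $\bm g$ be a standard Gaussian vector and $v>0$.
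\begin{enumerate}
\item[(a)] If $\theta_t\ge0$, then $\abs{\sum_t\theta_t(g_t^2-1)}\le2\norm{\bth}_2\sqrt v+2\norm{\bth}_\infty v$ with probability at least $1-2e^{-v}$.
\item[(b)] For a fixed matrix $\bm A$, $\norm{\bm A\bm g}_2\le\norm{\bm A}_F+\norm{\bm A}\sqrt{2v}$ with probability at least $1-e^{-v}$.
\item[(c)] The average of $n$ i.i.d.\ variables in $[0,M]$ with mean one differs from one by more than $\eta\in(0,1)$ with probability at most $2\exp(-n\eta^2/(3M))$.
\item[(d)] Let $\bm X_i$ be independent, centred, symmetric matrices of dimension at most $D$, with $\lambda_{\max}(\bm X_i)\le R$ and $\norm{\sum_i\E\bm X_i^2}\le V$. Then $\Prob(\lambda_{\max}(\sum_i\bm X_i)\ge v)\le D\exp(-v^2/(2V+2Rv/3))$.
\end{enumerate}
\end{lemma}

The next two lemmas concern the statistic \eqref{eq:stat}.

\begin{lemma}\label{lem:cert}
For every $\bS$, all weights $0\le w_t\le\nu_t$ and every $\bB\succeq0$, we have $\widehat K_m(\bw,\bB)\le K_m$.
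\end{lemma}

\begin{proof}
Let $\bW=\bP_{\bw}-\bB$ and $r=m-1$. On $\cX$,
\begin{equation}\label{eq:split}
\norm{\bS\bx}_2^2-\lambda_{\min}(\bB)-\bx'\bW\bx
=\bx'\big(\bS'\bS-\bP_{\bw}+\bB-\lambda_{\min}(\bB)\bI\big)\bx+\lambda_{\min}(\bB)\norm{\bx_{J^c}}_2^2,
\end{equation}
which belongs to $\cC_2$. Points of $\cX$ satisfy $\norm{\bx_{J^c}}_1\le c_0\sqrt s$ and $\norm{\bx_{J^c}}_\infty\le s^{-1/2}$. Hence $\norm{\bx}_1\le\rho:=(1+c_0)\sqrt s$ and $\norm{\bx}_2^2\le1+c_0$. The $s$-th largest absolute entry of any vector $\bm y$ is at most $\norm{\bm y}_{(s)}/\sqrt s$, so the rearrangement inequality gives
\begin{equation}\label{eq:dual}
\abs{\bm y'\bx}\le(1+c_0)\norm{\bm y}_{(s)}.
\end{equation}

The functions $p_{\pm\bm e_j}=\max(\pm x_j,0)/\rho$ and $p_{\bm0}=1-\norm{\bx}_1/\rho$ are separable, non-negative on $\cX$, and sum to one. Draw $\bm v_1,\dots,\bm v_r$ independently from $\{\bm0,\pm\bm e_1,\dots,\pm\bm e_N\}$ with these probabilities, and put $\bu=(\rho/r)\sum_i\bm v_i$. The corresponding expectation $\E_{\bx}$ is a finite sum with coefficients $p_{\bm v_1}\cdots p_{\bm v_r}$. We have $\E_{\bx}\bu=\bx$ and
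\begin{equation*}
\E_{\bx}\norm{\bu}_2^2=(1-1/r)\norm{\bx}_2^2+\rho\norm{\bx}_1/r .
\end{equation*}
This function is separable and at most $\Gamma^2:=(1+c_0)^2(1+s/r)$ on $\cX$.

Let $\tau=(1+c_0)\tau_m(\bW)$. For each fixed value of $\bu$, the affine function $h_{\bu}=\bu'\bW\bx+\tau(\norm{\bu}_2^2+\Gamma^2)/(2\Gamma)$ is at least $\bu'\bW\bx+\tau\norm{\bu}_2$. By \eqref{eq:dual}, it is non-negative on $\cX$. Therefore
\begin{equation*}
\bx'\bW\bx+\tau\Gamma=\E_{\bx}h_{\bu}+\frac{\tau}{2\Gamma}\big(\Gamma^2-\E_{\bx}\norm{\bu}_2^2\big)\in\cC_{r+1}.
\end{equation*}
Adding \eqref{eq:split} proves the claim.
\end{proof}

\begin{lemma}\label{lem:tau}
Let $\bth\in[0,1]^T$ and $v=m\log(2N+1)$. Under Assumption \ref{ass}, with probability at least $1-2/N$,
\begin{equation*}
\tau_m(\bP_{\bth}-\norm{\bth}_1\bSigma)\le C_\sigma\Big[2\norm{\bth}_2\sqrt v+2v+\big(\norm{\bth}_2+\sqrt{2v}\big)\big(\sqrt s+\sqrt{2s\log N+2v}\big)\Big].
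\end{equation*}
\end{lemma}

\begin{proof}
Fix a unit vector $\bu$. Let $\sigma^2=\bu'\bSigma\bu$, $g_t=\bz_t'\bu/\sigma$ and $\tilde\bz_t=\bz_t-g_t\bSigma\bu/\sigma$. The $\tilde\bz_t$ are independent of the $g_t$, and their covariance is at most $C_\sigma\bI$. Moreover,
\begin{equation*}
(\bP_{\bth}-\norm{\bth}_1\bSigma)\bu=\bSigma\bu\sum_t\theta_t(g_t^2-1)+\sigma\sum_t\theta_tg_t\tilde\bz_t .
\end{equation*}
Apply Lemma \ref{lem:std}(a) to the first sum. Given the $g_t$, the second sum has the law of $(\sum_t\theta_t^2g_t^2)^{1/2}\tilde\bz_1$. By Lemma \ref{lem:std}(b), the scalar factor exceeds $\norm{\bth}_2+\sqrt{2v}$ with probability at most $e^{-v}$. The same inequality, with a union bound over at most $N^s$ supports, gives $\norm{\tilde\bz_1}_{(s)}\le\sqrt{C_\sigma}(\sqrt s+\sqrt{2s\log N+2v})$ except with probability $e^{-v}$. The failure probability for $\bu$ is thus at most $4e^{-v}$, and $\tau_m$ involves at most $(2N+1)^{m-1}$ directions.
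\end{proof}

We now prepare the upper bounds on $K_m$. Let $\Omega=\{0,1,\dots,n\}^s$. A function on $\Omega$ is \emph{$d$-local} if it is a sum of functions of at most $d$ coordinates. A \emph{pseudo-expectation of degree $m$} is a linear functional $\pE$ on the $m$-local functions such that $\pE1=1$ and $\pE[gF^2]\ge0$ whenever $g\ge0$ depends on $q$ coordinates, $F$ is $d$-local and $q+2d\le m$.

Take $s$ disjoint groups of $n+1$ columns of $\bS$, with indices $j(b,i)$ for $b\in[s]$ and $0\le i\le n$. For $\omega\in\Omega$, let
\begin{equation*}
\bx(\omega)=s^{-1/2}\sum_{b=1}^s\bm e_{j(b,\omega_b)} .
\end{equation*}
Together with its support, this vector belongs to $\cX$ for every $c_0\ge0$. On these points a separable function has the form $\sum_bf_b(\omega_b)$. If it is non-negative, then $\sum_b\min f_b\ge0$, so after shifting constants each $f_b$ is non-negative. Every element of $\cC_m$ therefore restricts to a sum of terms $gF^2$ as above. It follows that every pseudo-expectation of degree $m$ satisfies
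\begin{equation}\label{eq:weak}
K_m\le\pE\norm{\bS\bx(\omega)}_2^2 .
\end{equation}

An \emph{assignment} $\alpha$ gives values to the coordinates in a set $\dom\alpha\subseteq[s]$, whose size is $\abs\alpha$. We write $(b,y)$ for the assignment of $y$ to coordinate $b$. Let $\gamma$ be a probability with full support on a finite set $\cY$, and let $\pi$ be a probability on $\cY^s$. For $\cY$-valued $\alpha$, let $[\alpha]$ be the set of points of $\cY^s$ that extend it, and put
\begin{equation*}
\ell(\alpha)=\pi([\alpha])\Big/\prod_{b\in\dom\alpha}\gamma(\alpha_b).
\end{equation*}
We call $\pi$ \emph{$M$-spread} if $\ell(\alpha\cup(b,y))\le M\ell(\alpha)$ for all $\abs\alpha<m$, $b\notin\dom\alpha$ and $y\in\cY$. Throughout, $L=(s+1)^m$ bounds the number of domains of size at most $m$.

Let $Y_{b,i}$, for $b\in[s]$ and $i\in[n]$, be i.i.d.\ with law $\gamma$. When an argument of $\ell$ gives coordinate $b$ the value $i\in[n]$, we read it as $Y_{b,i}$. For $[n]$-valued $\alpha$, let $\ind_\alpha(\omega)$ indicate that $\omega$ extends $\alpha$. The indicators with $\abs\alpha\le m$ form a basis of the $m$-local functions. We may therefore define a linear functional by
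\begin{equation}\label{eq:pE}
\pE\ind_\alpha=\Big(\frac{1-\varepsilon}{n}\Big)^{\abs\alpha}\ell(\alpha).
\end{equation}

\begin{lemma}\label{lem:sampling}
Let $2\le m\le s$ and $0<\varepsilon\le1/2$, and let $\pi$ be $M$-spread. Put
\begin{equation*}
\eta=\frac{\varepsilon^{2m}}{4^{m+1}sL^3},\qquad D=(1+sn+s\abs\cY)^m .
\end{equation*}
Then \eqref{eq:pE} is a pseudo-expectation of degree $m$ with probability at least $1-3sD^2\exp(-n\eta^3/(4L^3M))$.
\end{lemma}

\begin{proof}
We start from moments of a true distribution and replace $\gamma$ by the sample one coordinate at a time. At every stage, $D$ bounds the number of assignments of size at most $m$.

\emph{Step 1: approximate consistency.} Let $\mathcal E_b$ be the event that
\begin{equation}\label{eq:cons}
\Big\lvert\frac1n\sum_{i=1}^n\ell(\alpha\cup(b,Y_{b,i}))-\ell(\alpha)\Big\rvert\le\eta\,\ell(\alpha)
\end{equation}
for all $\cY$-valued $\alpha$ with $\abs\alpha<m$ and $b\notin\dom\alpha$. The summands have mean $\ell(\alpha)$ and lie in $[0,M\ell(\alpha)]$. By Lemma \ref{lem:std}(c), $\Prob(\mathcal E_b^c)\le2D\exp(-n\eta^2/(3M))$.

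\emph{Step 2: intermediate moment matrices.} Fix a $\cY$-valued $\zeta$ with $\abs\zeta\le m$ and $\ell(\zeta)>0$, and let $d=\lfloor(m-\abs\zeta)/2\rfloor$. At stage $j\in\{0,\dots,s\}$, a coordinate $b\le j$ takes values $i\in[n]$ with weight $1/n$, and a coordinate $b>j$ takes values $y\in\cY$ with weight $\gamma(y)$. For $\alpha$ with domain disjoint from $\dom\zeta$, let $\operatorname{wt}(\alpha)$ be the product of its weights and
\begin{equation*}
\mu(\alpha)=(1-\varepsilon)^{\abs\alpha}\operatorname{wt}(\alpha)\,\ell(\zeta\cup\alpha).
\end{equation*}
Set $\mu(\alpha\cup\beta)=0$ if $\alpha$ and $\beta$ disagree somewhere. If $\mu(\alpha)=0$, then $\mu$ vanishes on all extensions of $\alpha$, so such $\alpha$ can be ignored. Let $\bR_j$ be the matrix with entries $\mu(\alpha\cup\beta)/\sqrt{\mu(\alpha)\mu(\beta)}$, indexed by the remaining stage-$j$ assignments of size at most $d$.

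On $\mathcal E_1\cap\dots\cap\mathcal E_j$, summing $\mu$ over the values of one coordinate gives at most the value of $\mu$ with that coordinate omitted, because $(1-\varepsilon)(1+\eta)\le1$. Hence the sum of $\mu(\alpha\cup\beta)$ over all $\beta$ with a given domain is at most $\mu(\alpha)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:schur}
\sum_{\alpha,\beta}\mu(\alpha\cup\beta)\abs{f_\alpha f^*_\beta}\le L\Big(\sum_\alpha\mu(\alpha)f_\alpha^2\Big)^{1/2}\Big(\sum_\beta\mu(\beta)f_\beta^{*2}\Big)^{1/2}
\end{equation}
for all real arrays $f,f^*$, where the left sum runs over pairs with $\abs\zeta+\abs{\alpha\cup\beta}\le m$.

\emph{Step 3: the initial matrix.} We show that $\bR_0\succeq\delta\bI$ for $\delta=(\varepsilon/2)^m/L^2$. Draw $y$ from $\pi(\cdot\mid[\zeta])$ and, independently, i.i.d.\ Bernoulli$(1-\varepsilon)$ variables $\chi_b$. Write $\chi_I=\prod_{b\in I}\chi_b$. At stage zero,
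\begin{equation*}
\sum_{\alpha,\beta}\mu(\alpha\cup\beta)f_\alpha f_\beta=\ell(\zeta)\E\Big(\sum_If_{y_I}\chi_I\Big)^2,\qquad
\sum_\alpha\mu(\alpha)f_\alpha^2\le\ell(\zeta)\E\sum_If_{y_I}^2,
\end{equation*}
where $I$ runs over the sets of size at most $d$ outside $\dom\zeta$.

Expand any polynomial $F=\sum_Ic_I\chi_I$ in the orthonormal products of the variables $(\chi_b-1+\varepsilon)/\sqrt{\varepsilon(1-\varepsilon)}$. At most $L$ products occur, and each has monomial coefficients of absolute value at most $(2/\varepsilon)^{d/2}$. Thus $c_I^2\le L(2/\varepsilon)^d\E F^2$, and so $\E F^2\ge\delta\sum_Ic_I^2$. Applying this conditionally on $y$ proves the claim.

\emph{Step 4: replacing one coordinate.} Let $\delta_b=\delta-b\eta$, so that $\delta_s\ge\delta/2$. Condition on the samples for the coordinates before $b$. Suppose that $\mathcal E_1,\dots,\mathcal E_{b-1}$ hold and $\bR_{b-1}\succeq\delta_{b-1}\bI$. If $d=0$ or $b\in\dom\zeta$, then $\bR_b=\bR_{b-1}$. Otherwise, list first the assignments that omit $b$, and group the others by their value at $b$. Different values are incompatible, so
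\begin{equation*}
\bR_{b-1}=\begin{pmatrix}\bm A&(\sqrt{\gamma(y)}\,\bB_y)_{y\in\cY}\\ \ast&\bigoplus_y\bm C_y\end{pmatrix},\qquad
\bR_b=\begin{pmatrix}\bm A&(n^{-1/2}\bB_{Y_{b,i}})_{i\in[n]}\\ \ast&\bigoplus_i\bm C_{Y_{b,i}}\end{pmatrix},
\end{equation*}
with the same $\bm A,\bB_y,\bm C_y$ in both symmetric matrices. Some blocks may be empty.

By \eqref{eq:schur}, $\norm{\bm A}\le L$. Next apply \eqref{eq:schur} to pairs of the form $\alpha\cup(b,y)$, $\beta\cup(b,y)$ with $\abs\alpha\le d$ and $\abs\beta\le d-1$. Since $\mu(\alpha\cup(b,y))\le M\gamma(y)\mu(\alpha)$, this gives $\norm{\bB_y}\le L\sqrt M$. Define
\begin{equation*}
\bH_y=\bB_y(\bm C_y-\delta_b\bI)^{-1}\bB_y',\qquad\bar\bH=\sum_y\gamma(y)\bH_y,
\end{equation*}
with $\bH_y=\bm0$ for an empty block. We have $\bR_{b-1}-\delta_b\bI\succeq\eta\bI$, and this bound passes to principal submatrices and to Schur complements. Therefore
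\begin{equation*}
\bm0\preceq\bH_y\preceq(L^2M/\eta)\bI,\qquad\bm A-\delta_b\bI-\bar\bH\succeq\eta\bI,\qquad\norm{\bar\bH}\le L .
\end{equation*}
The Schur complement of $\bR_b-\delta_b\bI$ is $\bm A-\delta_b\bI-n^{-1}\sum_i\bH_{Y_{b,i}}$. Hence $\bR_b\succeq\delta_b\bI$ unless $\lambda_{\max}(\sum_i(\bH_{Y_{b,i}}-\bar\bH))>n\eta$. By Lemma \ref{lem:std}(d), with $R=L^2M/\eta$ and $V=nRL$, this has probability at most $D\exp(-n\eta^3/(4L^3M))$.

Take a union bound over $b$ and $\zeta$. With the probability stated in the lemma, all $\mathcal E_b$ hold and $\bR_s\succeq(\delta/2)\bI$ for every $\zeta$. We work on this event.

\emph{Step 5: positivity.} Clearly $\pE1=1$. By linearity, it suffices to consider the indicator $g$ of one value of $q$ coordinates. Write $g=\ind_{\bar\zeta}\prod_{b\in I}\ind\{\omega_b=0\}$, where $\bar\zeta$ is $[n]$-valued and $\abs{\bar\zeta}+\abs I=q$. Let $\zeta$ be the $\cY$-valued assignment corresponding to $\bar\zeta$. If $\ell(\zeta)=0$, then $\pE[gF^2]=0$, so suppose otherwise.

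Substituting the $q$ fixed values into $F$ does not change $gF^2$. We may thus assume that $F=\sum_\alpha f_\alpha\ind_\alpha$, where each $\alpha$ avoids these coordinates and $\abs\alpha\le(m-q)/2$. Put $c=((1-\varepsilon)/n)^{\abs\zeta}$. Since $\ind\{\omega_b=0\}=1-\sum_{i=1}^n\ind\{\omega_b=i\}$, any $\alpha$ of size at most $m-q$ that avoids the $q$ coordinates satisfies
\begin{equation*}
c^{-1}\pE[g\ind_\alpha]=\sum_{I'\subseteq I}(-1)^{\abs{I'}}\sum_{\dom\beta=I'}\mu(\alpha\cup\beta).
\end{equation*}
By repeated use of \eqref{eq:cons}, the inner sum is within $2m\eta\mu(\alpha)$ of $(1-\varepsilon)^{\abs{I'}}\mu(\alpha)$. The whole expression is therefore within $2^{m+1}m\eta\mu(\alpha)$ of $\varepsilon^{\abs I}\mu(\alpha)$. Apply this to each term of $F^2$, and bound the errors by \eqref{eq:schur}. We obtain
\begin{equation*}
c^{-1}\pE[gF^2]\ge\big(\varepsilon^m\delta/2-2^{m+1}m\eta L\big)\sum_\alpha\mu(\alpha)f_\alpha^2\ge0,
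\end{equation*}
where the last step uses the definition of $\eta$ and $m\le s$.
\end{proof}

A law whose conditional densities are bounded only with high probability can be made spread by discarding little mass.

\begin{lemma}\label{lem:prune}
Suppose that $\pi\{y:\ell(y_{I\cup\{b\}})>M_0\ell(y_I)\}\le\upsilon$ for all $\abs I<m$ and $b\notin I$, where $0<(s+1)L\upsilon<1$. Then there is a set $\cG$ with $\pi(\cG)\ge1-(s+1)L\upsilon$ such that $\pi(\cdot\mid\cG)$ is $(M_0/\upsilon)$-spread.
\end{lemma}

\begin{proof}
Remove from $\cY^s$ all the events in the hypothesis, which have total mass at most $sL\upsilon$. Call the remainder $\cG$. As long as some $\alpha$ with $\abs\alpha<m$ satisfies $0<\pi(\cG\cap[\alpha])<\upsilon\pi([\alpha])$, remove $[\alpha]$ from $\cG$. Each $\alpha$ is used at most once, so the procedure stops after removing further mass at most $\upsilon\sum_\alpha\pi([\alpha])\le L\upsilon$. At the end, if $\pi(\cG\cap[\alpha\cup(b,y)])>0$, then
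\begin{equation*}
\pi(\cG\cap[\alpha\cup(b,y)])\le M_0\gamma(y)\pi([\alpha])\le(M_0/\upsilon)\gamma(y)\pi(\cG\cap[\alpha]).
\end{equation*}
Dividing by $\pi(\cG)$ completes the proof.
\end{proof}

We now apply these two lemmas to Gaussian columns.

\begin{lemma}\label{lem:gauss}
For every $\xi\in(0,1)$ there is $c_\xi>0$ with the following property. Let $s\to\infty$, $2\le m\le s/2$ and $m\log s\le c_\xi\log N$. Put $G=s\log N$ and $n=\lfloor N/s\rfloor-1$. Let $T_0\le G^3$, let $\bz_1,\dots,\bz_{T_0}$ be i.i.d.\ $\mathcal N(\bm0,\bI_N)$, and let $\nu_1,\dots,\nu_{T_0}$ be any positive numbers. Suppose that $\bth\in[0,1]^{T_0}$ satisfies
\begin{equation}\label{eq:budget}
\norm{\bth}_2^2\le(1-\xi)\frac{2(s-m)^2\log N}{m-1}.
\end{equation}
Then, w.p.a.1, there is a pseudo-expectation of degree $m$, depending measurably on $\bz_1,\dots,\bz_{T_0}$, such that
\begin{equation*}
\pE\sum_{t\le T_0}\nu_t(\bz_t'\bx(\omega))^2\le\sum_{t\le T_0}\nu_t(1-\theta_t)+G^{-3}\sum_{t\le T_0}\nu_t .
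\end{equation*}
\end{lemma}

\begin{proof}
Normalize $\sum_t\nu_t=1$, and let $p=\xi/8$.

\emph{Step 1: a law with small column sums.} Let $\bm g_1,\dots,\bm g_s\in\mathbb R^{T_0}$ be centred and jointly Gaussian, with independence across $t$. For each $t$, let $g_{1,t},\dots,g_{s,t}$ have unit variances and common correlation $-\rho_t$, where $\rho_t=\theta_t/(s-1)$. This is a valid covariance because $\theta_t\le1$. Then
\begin{equation}\label{eq:Phi}
\Phi(\bm g_1,\dots,\bm g_s):=\frac1s\sum_t\nu_t\Big(\sum_bg_{b,t}\Big)^2\quad\text{has mean}\quad\sum_t\nu_t(1-\theta_t).
\end{equation}

Fix $I$ with $1\le j=\abs I<m$, and fix $b\notin I$. Let $\Lambda$ be the conditional density of $\bm g_b$ given $\bm g_I$, relative to $\mathcal N(\bm0,\bI)$. The conditional law of $g_{b,t}$ depends only on $\sum_{i\in I}g_{i,t}$. The squared correlation between these two variables is
\begin{equation*}
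r_t^2=\frac{j\rho_t^2}{1-(j-1)\rho_t}\le\frac{(m-1)\theta_t^2}{(s-m)^2}\le\frac2s .
\end{equation*}
Diagonalizing each bivariate normal law shows that $\log\Lambda$ is distributed as $\frac12\sum_t[-\log(1-r_t^2)+r_t(U_t^2-V_t^2)]$, with independent standard normal $U_t,V_t$. By \eqref{eq:budget}, for large $s$,
\begin{equation}\label{eq:renyi}
\begin{split}
\log\E\Lambda^p&=-\frac12\sum_t\big[p\log(1-r_t^2)+\log(1-p^2r_t^2)\big]\\
&\le\frac{p(1+p)}{2(1-2/s)}\sum_tr_t^2\le p(1-3p)\log N .
\end{split}
\end{equation}
For empty $I$ we have $\Lambda=1$, and the same bound holds.

\emph{Step 2: rounding and pruning.} Round every coordinate to the nearest multiple of $1/N$ in $[-\log N,\log N]$. Let $\cY\subset\mathbb R^{T_0}$ be the resulting grid, so that $\log\abs\cY\le2T_0\log N$. Let $\gamma$ and $\pi$ be the laws of the rounded $\bm g_1$ and of the rounded $(\bm g_1,\dots,\bm g_s)$.

Under the product of the marginal laws of $\bm g_I$ and $\bm g_b$, the mean of $\Lambda^{1+p}$ equals $\E\Lambda^p$. Under the same product law, $\ell(y_{I\cup\{b\}})/\ell(y_I)$ is the conditional mean of $\Lambda$ given the rounded values. By Jensen's inequality, the bound \eqref{eq:renyi} thus holds for this ratio under $\pi$. Markov's inequality gives the hypothesis of Lemma \ref{lem:prune} with $M_0=N^{1-2p}$ and $\upsilon=N^{-p^2}$. Note that $M_0/\upsilon\le M:=N^{1-p}$.

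Set $\varepsilon=G^{-6}$. Either $m\le\sqrt{\log N}$, or $\log\log N\le2\log m\le2\log s$. In both cases $G^m\le N^{4c_\xi}$ for large $N$. The quantities $s$, $T_0$, $L$, $1/\varepsilon$, $1/\eta$ and $\log D$, with $\eta$ and $D$ as in Lemma \ref{lem:sampling}, are all at most $G^{Cm}$ for an absolute constant $C$. On the other hand, $n/M\ge N^p/(2s)$. For small enough $c_\xi$ and large $N$, we therefore have
\begin{equation*}
(s+1)L\upsilon\le\varepsilon,\qquad G^6\le N,\qquad \frac{s^2M}{n\varepsilon^2}\to0,
\end{equation*}
and the failure probability in Lemma \ref{lem:sampling} tends to zero.

Let $\pi'$ be the $M$-spread law from Lemma \ref{lem:prune}. From now on, $\ell$ refers to $\pi'$. Let $Y_{b,i}$, for $0\le i\le n$, be the rounded column $j(b,i)$ of $(\bz_1,\dots,\bz_{T_0})'$. By Lemma \ref{lem:sampling}, \eqref{eq:pE} is a pseudo-expectation w.p.a.1.

\emph{Step 3: the objective.} The function $\Phi(\bm y_1,\dots,\bm y_s)$ is the average over ordered pairs $b\ne b'$ of
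\begin{equation*}
\phi(\bm y_b,\bm y_{b'})=\sum_t\nu_t\big(y_{b,t}^2+(s-1)y_{b,t}y_{b',t}\big),
\end{equation*}
and $\abs\phi\le G^2$ on $\cY^2$. On functions of $(\omega_b,\omega_{b'})$, the functional $\pE$ is a true expectation. It gives mass $(1-\varepsilon)^2n^{-2}\ell_{ii'}$ to $(i,i')\in[n]^2$, where $\ell_{ii'}=\ell((b,i)\cup(b',i'))$.

For $\abs\psi\le1$, the average $n^{-2}\sum_{i,i'}\ell_{ii'}\psi(Y_{b,i},Y_{b',i'})$ has mean $\E_{\pi'}\psi(\bm y_b,\bm y_{b'})$. Two summands that share exactly one index have covariance at most $M$, and each summand has variance at most $M^2$. The variance of the average is therefore at most $2M/n+M^2/n^2$. By Chebyshev's inequality, w.p.a.1 these averages are within $\varepsilon$ of their means for all pairs and for both $\psi=1$ and $\psi=\phi/G^2$. In particular, the mass outside $[n]^2$ is at most $3\varepsilon$. As $\pi'$ is within $\varepsilon$ of $\pi$ in total variation,
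\begin{equation*}
\pE\Phi(Y_{1,\omega_1},\dots,Y_{s,\omega_s})=\E_{\pi}\Phi+O(\varepsilon G^2).
\end{equation*}

It remains to undo the rounding. The mean squared rounding error of a standard normal variable is $O(N^{-2})$, so $\E_\pi\Phi$ differs from the mean in \eqref{eq:Phi} by $O(s/N)$. Also, w.p.a.1 all $\abs{z_{t,j}}\le\log N$, and then rounding the data changes each $\phi$ by $O(G/N)$. All errors are $O(G^{-4})$, which proves the lemma.
\end{proof}

\subsection{Proofs of main results}

From \eqref{eq:spec} and $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$, we have
\begin{equation}\label{eq:nu}
\frac{T^2}{\pi^2t^2}\le\nu_t\le\frac{3T^2}{t^2},\qquad\sum_{t>k}\nu_t\le\frac{3T^2}{k},\qquad\sum_t\nu_t=\norm{\bm U}_F^2\le T^2 .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:order}}]
(i) Take $\theta_t=\ind\{t\le k\}$ and $\bB=k\nu_k\bSigma$, so that $\bP_{\bw}-\bB=\nu_k(\bP_{\bth}-\norm{\bth}_1\bSigma)$. For $C_0\ge1$, the quantity $v$ of Lemma \ref{lem:tau} satisfies $v\le s\log N\le k$. That lemma gives $\tau_m(\bP_{\bw}-\bB)\le C\,C_\sigma\nu_k\sqrt{ks\log N}$ w.p.a.1, with an absolute constant $C$. Since $1+s/(m-1)\le4s/m$,
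\begin{equation*}
\widehat K_m\ge k\nu_k\Big(c_\sigma-2C\,C_\sigma(1+c_0)^2\sqrt{\frac{s^2\log N}{mk}}\Big)\ge\frac{c_\sigma T^2}{2\pi^2k}
\end{equation*}
if $C_0$ is large enough. Lemma \ref{lem:cert} completes the proof of (i).

(ii) We first select nearly independent columns. By the pigeonhole principle, there are $\sigma^2\in[c_\sigma,C_\sigma]$ and a set $H$ of at least $\sqrt N/(C_\sigma+1)$ indices with $\abs{\varSigma_{jj}-\sigma^2}\le N^{-1/2}$ for $j\in H$. Let $A$ be a uniformly random subset of $H$ of size $N_0=\lfloor N^{1/8}\rfloor$. Each row of $\bSigma$ has squared norm at most $C_\sigma^2$. The off-diagonal entries of the submatrix $\bSigma_A$ therefore have expected sum of squares at most $C_\sigma^2N_0^2/\abs H$. Hence some fixed $A$ satisfies
\begin{equation*}
\norm{\sigma^{-2}\bSigma_A-\bI}_F^2=O(N^{-1/4}).
\end{equation*}

Let $G=s\log N_0$ and $T_0=\min(T,\lfloor G^3\rfloor)$. The Kullback--Leibler divergence of $(\bz_{t,A}/\sigma)_{t\le T_0}$ from a standard Gaussian array is $O(T_0N^{-1/4})$, which tends to zero if $C_0>6$. By Pinsker's inequality, the conclusion of Lemma \ref{lem:gauss} carries over to this array.

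Apply it with $N_0$ in place of $N$, with $\xi=1/2$, and with $\theta_t=\ind\{t\le k_0\}$, where $k_0=\lfloor(s-m)^2\log N_0/(m-1)\rfloor$. Its conditions hold if $C_0$ is large enough. On the resulting event, let $\bm Q=\pE\bx(\omega)\bx(\omega)'$. By \eqref{eq:weak} and \eqref{eq:nu},
\begin{equation*}
K_m\le\sigma^2\sum_{t\le T_0}\nu_t(1-\theta_t)+\sigma^2G^{-3}T^2+\sum_{t>T_0}\nu_t\bz_t'\bm Q\bz_t .
\end{equation*}
The matrix $\bm Q$ is positive semidefinite, has trace one, and depends only on $\bz_1,\dots,\bz_{T_0}$. The last sum is thus non-negative, with conditional mean at most $C_\sigma\sum_{t>T_0}\nu_t=O(T^2/G^3)$. Therefore
\begin{equation}\label{eq:upper}
K_m\le\sigma^2\sum_{t\le T}\nu_t(1-\theta_t)+O_p(T^2/G^3).
\end{equation}
The first term is at most $3C_\sigma T^2/k_0$. Since $k_0\asymp s^2\log N/m$ and $k_0=o(G^3)$, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
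For any sequence $k\to\infty$ with $k=o(T)$, let $\theta_t=\min(1,\nu_t/\nu_k)$. By \eqref{eq:spec}, $\nu_k\sim T^2/(\pi k)^2$ and $\theta_{\lceil uk\rceil}\to\min(1,u^{-2})$ for each $u>0$. The bounds \eqref{eq:nu} justify dominated convergence, which gives
\begin{equation}\label{eq:sums}
\norm{\bth}_1\sim2k,\qquad\norm{\bth}_2^2\sim\frac{4k}3,\qquad\sum_t\nu_t(1-\theta_t)=\nu_k\big(\norm{\bth}_1-\norm{\bth}_2^2\big)\sim\frac{2T^2}{3\pi^2k}.
\end{equation}

For the lower bound, take $k=\lceil3a/4\rceil$, so that $\bw=\nu_k\bth$ and $\norm{\bth}_2^2\sim a$. Since $m=o(s)$, the quantity $v$ of Lemma \ref{lem:tau} is both $o(s\log N)$ and $o(a)$. Hence, w.p.a.1,
\begin{equation}\label{eq:sharp}
\sqrt{1+\frac s{m-1}}\ \tau_m(\bP_{\bth}-\norm{\bth}_1\bI)\le(1+o(1))\sqrt a\,\norm{\bth}_2 .
\end{equation}
By Lemma \ref{lem:cert} and \eqref{eq:sums},
\begin{equation*}
K_m\ge\widehat K_m(\bw,\norm{\bw}_1\bI)\ge\nu_k\big(2k-a-o(a)\big)=(1-o(1))\frac{8T^2}{9\pi^2a}.
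\end{equation*}

For the upper bound, fix $\xi\in(0,1/2)$ and take instead $k=\lfloor(1-2\xi)3a/4\rfloor$. Then \eqref{eq:budget} holds eventually, because $s-m\sim s$. Apply Lemma \ref{lem:gauss} to all $N$ columns, with $G=s\log N$ and $T_0=\min(T,\lfloor G^3\rfloor)$. Treating the rows after $T_0$ as in the previous proof gives \eqref{eq:upper} with $\sigma=1$. As $a=o(G^3)$, \eqref{eq:sums} yields
\begin{equation*}
K_m\le\frac{1+o_p(1)}{1-2\xi}\cdot\frac{8T^2}{9\pi^2a}.
\end{equation*}
Since $\xi$ is arbitrary, inserting \eqref{eq:a} proves both limits.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:iid}}]
We have $\bE'\bE=\sum_t\bz_t\bz_t'$, so Lemma \ref{lem:cert} and \eqref{eq:weak} apply with all $\nu_t=1$. If $T\le a$, the lower bound is trivial. If $T>a$, then \eqref{eq:sharp} holds for $\theta_t\equiv1$, and Lemma \ref{lem:cert} gives $K_m(\bE)\ge T-(1+o(1))\sqrt{aT}$ w.p.a.1.

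For the upper bound, suppose first that $T\le(s\log N)^3$. Apply Lemma \ref{lem:gauss} with $T_0=T$ and $\theta_t\equiv\min(1,\sqrt{(1-\xi)a/T})$, and then let $\xi\downarrow0$. If $T>(s\log N)^3$, then $a/T\to0$ and $K_m(\bE)\le\norm{\bE\bm e_1}_2^2=T(1+o_p(1))$. Splitting into subsequences covers the general case.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:lasso}}]
The $j$-th entry of $\bS'\bm\epsilon_y$ is $\bm\epsilon_y'\bm U\bE\bm e_j$. It can be written as $\bm g'\bm A\bm g$, with $\bm g$ standard Gaussian, $\bm A$ symmetric, $\abs{\operatorname{tr}\bm A}\le C_\sigma T$ and $\norm{\bm A}_F\le C_\sigma\norm{\bm U}_F\le C_\sigma T$. Apply Lemma \ref{lem:std}(a), with $v=2\log N$, to the positive and negative parts of $\bm A$. A union bound gives, w.p.a.1,
\begin{equation*}
\norm{\bS'\bm\epsilon_y}_\infty\le C_\sigma T\big(1+4\sqrt{2\log N}+8\log N\big)\le\lambda/4 .
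\end{equation*}
Let $\bm h=\hat{\bm\beta}-\bm\beta$, and let $J$ be the support of $\bm\beta$. On this event, optimality of $\hat{\bm\beta}$ gives $2\norm{\bS\bm h}_2^2+\lambda\norm{\bm h}_1\le4\lambda\norm{\bm h_J}_1$. Thus $\norm{\bm h_{J^c}}_1\le3\norm{\bm h_J}_1$, and
\begin{equation*}
4\lambda\norm{\bm h_J}_1\le4\lambda\sqrt{s/K}\,\norm{\bS\bm h}_2\le\norm{\bS\bm h}_2^2+4\lambda^2s/K,
\end{equation*}
which proves \eqref{eq:oracle}. The claims now follow from $\widehat K_m\le K_m\le K$ and Theorem \ref{thm:order}.
\end{proof}

\end{document}
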